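# Square-Root Many Experiments Are Sufficient and Necessary for Local Causal Pathway Discovery under Information Equivalence

Claude

*Autonomous unpublished manuscript*

## Abstract

In a faithful causal network, observational data and one experiment reveal the direct causes and direct effects of a target variable. This fails when several variables carry equivalent information about the target, and the ODLP algorithm of Statnikov et al. (2015) then spends up to one experiment per candidate variable. We ask how many experiments are needed if each may randomize any set of variables. We assume acyclicity, causal sufficiency, and a condition on individual mechanisms that permits deterministic relations and canceling paths. For a target with $c$ direct effects among $n$ variables, the answer is $\Theta(\sqrt c+\log n)$, regardless of the number of direct causes. We give an algorithm that never errs and performs $(1+\varepsilon)(\sqrt{2c}+\log_2 n)+O_\varepsilon(1)$ experiments in expectation, and we prove that neither leading constant can be lowered. We also characterize the successful designs that are fixed in advance. The smallest has exactly $\lceil(1+\sqrt{8n+1})/2\rceil$ experiments and identifies the whole network.

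**Keywords:** local causal pathway discovery, information equivalence, experimental design, deterministic relations, lower bounds

## 1. Introduction

Many studies seek the immediate causes and consequences of one variable, such as the regulators and the targets of one gene. These variables form the *local causal pathway* of the target $T$. Under faithfulness, observational data identifies the members of the pathway, and a manipulation of $T$ separates its causes from its effects. Molecular data, however, often contains groups of variables that are interchangeable as predictors of $T$ (Statnikov et al., 2013). Observation cannot tell which members of such a group are adjacent to $T$.

Statnikov et al. (2015) proposed ODLP for this situation. It collects the candidates into equivalence clusters and manipulates them one at a time, so its worst-case cost is linear in the number of candidates. It reports at most one direct effect per cluster and gives the remaining effects a label that leaves their directness open. The authors suggest multi-variable experiments as a way to improve completeness.

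The present work asks what information equivalence costs when such experiments are allowed. *How many experiments does it take to determine the entire pathway?* The direct causes are cheap, since one can randomize everything except $T$. A candidate direct effect, on the other hand, seems to need an experiment of its own, in which it is left alone while all equivalent variables upstream of it are randomized.

We show that it needs only a *pair* of experiments of its own. An equivalence can survive in each of two experiments and still be broken by comparing them, and $N$ experiments contain about $N^2/2$ pairs. For a target with $c$ direct effects among $n$ variables, we obtain three main results.

1. An adaptive algorithm that does not know $c$ finds the pathway with about $\sqrt{2c}+\log_2 n$ experiments. If a causal order is known, about $\sqrt{2c}$ suffice, whatever the value of $n$ (Theorem 6).
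2. Each of the two terms is necessary, with its constant. The bound $\sqrt{2c}$ holds in networks whose only violations of faithfulness are target information equivalences (Theorem 7).
3. A design fixed in advance finds the pathway in every network if and only if each variable is the only one left unmanipulated by both members of some pair of experiments (Theorems 4 and 8).

Section 2 gives definitions and basic tools. Section 3 reviews prior methods. Section 4 presents the algorithms, and Section 5 establishes their optimality. Section 6 discusses limitations and open questions. The longer proofs are in the appendices.

## 2. Background and Theory

### 2.1 Notation and Key Definitions

Let $\boldsymbol V$ be a set of $n\ge3$ variables containing the target $T$. Each variable has a known domain, which is either $\mathbb R$ or a finite set with at least two elements. Addition modulo 2 is written $\oplus$.

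**Definition of network:** A network is a directed acyclic graph on $\boldsymbol V$ together with a *mechanism* $K_Y(\cdot\mid\boldsymbol x)$ for each variable $Y$, giving the distribution of $Y$ as a function of the values of its parents. Mechanisms are weakly continuous in these values, which is no restriction for finite domains. They may be deterministic. There are no hidden variables. We let $\boldsymbol x$ include values of non-parents, which are ignored.

**Definition of local causal pathway:** The pathway consists of the set of parents (direct causes) of $T$ and the set of children (direct effects) of $T$. The number of children is $c$.

**Definition of experiment:** An experiment is specified by its *free set* $\boldsymbol F\subseteq\boldsymbol V$. Free variables follow their mechanisms. Every other variable is *manipulated*, that is, drawn independently from a fixed distribution with full support on its domain. The experiment returns the resulting joint distribution $\mathbb P_{\boldsymbol F}$. The observational distribution $\mathbb P_{\boldsymbol V}$ is available at no cost.

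Access to exact distributions plays the role of the assumption of correct statistical decisions in Statnikov et al. (2015). Finite samples are considered in Section 5.3.

**Definition of target information equivalence** (Lemeire, 2007): Sets $\boldsymbol X$ and $\boldsymbol Y$ are equivalent for $T$ if $T$ is dependent on each of them, $T\perp\boldsymbol X\mid\boldsymbol Y$, and $T\perp\boldsymbol Y\mid\boldsymbol X$. Following Statnikov et al. (2015), a network is *TIE near-faithful* if such relations account for all violations of faithfulness in $\mathbb P_{\boldsymbol V}$.

Our algorithms assume neither faithfulness nor near-faithfulness. They use the following condition instead.

**Definition of responsiveness:** A network is responsive if, for every edge $X\to Y$ and every value $x$ of $X$, there is a value $x'$ such that

$$K_Y(\cdot\mid x,\boldsymbol z)\neq K_Y(\cdot\mid x',\boldsymbol z)\quad\text{for all values }\boldsymbol z\text{ of the other parents of }Y.$$

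The condition holds for probability tables with distinct rows, for non-constant mechanisms with one parent, and for parity functions. It also holds for $Y=\sum_X f_X(X)+\text{noise}$ when each $f_X$ is continuous and non-constant, even if the noise is zero. In particular, it covers the linear network P1000 that Statnikov et al. (2015) use to model information equivalence. It excludes mechanisms in which one parent completely silences another, such as an exact AND gate. Proposition 10 shows that it cannot simply be dropped.

### 2.2 What a Pair of Experiments Reveals

Suppose that $Y_1$ and $Y_2$ are children and exact copies of a binary target $T$. Suppose also that $Y_3$ depends on $Y_1$, on $Y_2$, and possibly on $T$. If we manipulate $\{T,Y_1\}$, then $Y_2=T$. If we manipulate $\{T,Y_2\}$, then $Y_1=T$. In both experiments $T\perp Y_3\mid\{Y_1,Y_2\}$, whether or not $T\to Y_3$.

However, the values $(Y_1,Y_2)=(0,1)$ occur with $T=1$ in the first experiment and with $T=0$ in the second. Comparing the two conditional distributions of $Y_3$ decides the edge.

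To generalize this, fix a *causal order*, meaning a topological order of the graph. Let $S_{\boldsymbol F}(Y)$ be the support, under $\mathbb P_{\boldsymbol F}$, of the vector of variables that precede $Y$. Call a value $\boldsymbol x$ of this vector *$\boldsymbol F$-feasible* if $x_W$ lies in the support of $K_W(\cdot\mid\boldsymbol x)$ for every $W\in\boldsymbol F$ that precedes $Y$.

**Lemma 1** *Every $\boldsymbol F$-feasible value belongs to $S_{\boldsymbol F}(Y)$. If $Y\in\boldsymbol F$, then $\mathbb P_{\boldsymbol F}$ and the order determine $K_Y(\cdot\mid\boldsymbol x)$ for all $\boldsymbol x\in S_{\boldsymbol F}(Y)$.*

**Definition of pair test:** Let $X$ precede $Y$, and let $Y\in\boldsymbol F\cap\boldsymbol F'$, where $\boldsymbol F=\boldsymbol F'$ is allowed. We say that $\mathrm{Test}(X,Y;\boldsymbol F,\boldsymbol F')$ is positive if some $\boldsymbol x\in S_{\boldsymbol F}(Y)$ and $\boldsymbol x'\in S_{\boldsymbol F'}(Y)$ differ only at $X$ and satisfy $K_Y(\cdot\mid\boldsymbol x)\ne K_Y(\cdot\mid\boldsymbol x')$.

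By Lemma 1, the two experiments and the order determine the result of the test.

**Lemma 2** *In a responsive network, a positive test implies $X\to Y$. Conversely, the test is positive if $X\notin\boldsymbol F'$ and $Y$ is the earliest child of $X$ in $\boldsymbol F\cap\boldsymbol F'$.*

Thus any two experiments that manipulate $T$ reveal the earliest direct effect of $T$ in $\boldsymbol F\cap\boldsymbol F'$, or show that there is none. It is the earliest variable of $\boldsymbol F\cap\boldsymbol F'$ after $T$ whose test is positive. We denote it by $\mathrm{first}(\boldsymbol F,\boldsymbol F')$.

The order can itself be learned. Call a family of free sets *separating* if, for all distinct $Y$ and $Z$, some member contains $Y$ but not $Z$.

**Lemma 3** *In a responsive network, a causal order can be obtained from the results of any separating family of experiments.*

Lemmas 1–3 are proved in Appendix A.

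## 3. Prior Methods

### 3.1 Methods for Faithful or Linear Networks

Under faithfulness, about $\log_2 n$ experiments identify the whole graph (Eberhardt et al., 2005), and randomized selection reduces this to $O(\log\log n)$ (Hu et al., 2014). The pathway of one target needs a single experiment, as in the algorithm ODLP* of Statnikov et al. (2015). These results infer non-adjacency from conditional independence, which is invalid under information equivalence.

Hyttinen et al. (2012, 2013) identify linear models without faithfulness from separating families. Their argument relies on linearity. By Theorem 8, separating families do not suffice for general responsive mechanisms.

### 3.2 Methods That Block Mediators

Bello and Honorio (2018) decide whether an effect is direct by manipulating the other parents of the candidate. Mazaheri et al. (2026) obtain a nonparametric method of this type that tolerates path cancellation, and this is the closest prior result. Both use $O(n^2)$ manipulated sets for the whole graph.

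Mazaheri et al. exploit a child that has no mediated path from its parent. Given an order, this idea finds the direct effects of $T$ one per experiment, and it corresponds to the case $\boldsymbol F=\boldsymbol F'$ of Lemma 2. The passage from $c$ to $\sqrt{2c}$ comes from the case $\boldsymbol F\ne\boldsymbol F'$.

The covering interventions of Acharya et al. (2018) fix all parents of a variable in one experiment. Their number is logarithmic in $n$ when the in-degree is bounded. We make no assumption on in-degrees.

### 3.3 Deterministic Relations and Related Tools

Statnikov et al. (2013), Wang and Wang (2020), and Yang et al. (2022) study equivalent or deterministically related variables in observational data. Akutsu et al. (2003) count the perturbations needed for Boolean networks, treating each assignment of values as a separate experiment. We know of no earlier tight bound on the number of randomized experiments for pathway discovery under information equivalence.

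Several of our tools have precedents:

- Comparing conditional distributions across experiments underlies invariant prediction (Peters et al., 2016).
- The proof of Lemma 2 resembles the argument in network error correction that divides a cut between two error patterns (Yeung and Cai, 2006).
- The nested random samples in Section 4.2 are those of skip lists (Pugh, 1990).
- The set systems in Section 4.1 are known as hypercompletely separating systems. Their minimum size was found by Batíková, Kepka and Němec (see Gerbner, 2026). What is new here is their equivalence with causal identifiability.

## 4. New Methods

We describe two algorithms, named after their use of Paired Experiments for Local Pathways. The first is simple and non-adaptive. The second adapts its cost to the pathway.

### 4.1 Algorithm PELP*

Let $N(n)=\lceil(1+\sqrt{8n+1})/2\rceil$, the least $N$ with $\binom N2\ge n$.

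> **Algorithm PELP\***
>
> 1. Label the variables with distinct two-element subsets of $\{1,\dots,N(n)\}$.
> 2. For each $s$, perform the experiment whose free set $\boldsymbol F_s$ consists of the variables with $s$ in their label.
> 3. Obtain a causal order by Lemma 3.
> 4. For each $Y$, with label $\{s,t\}$, and each earlier $X$, report $X\to Y$ if $\mathrm{Test}(X,Y;\boldsymbol F_s,\boldsymbol F_t)$ is positive.

**Correctness of the algorithm:** Call a family of free sets *pair-isolating* if every singleton $\{Y\}$ is the intersection of two of its members, which may coincide. The family in step 2 has this property.

**Theorem 4** *Every pair-isolating family of experiments determines the graph of a responsive network. In particular, PELP\* finds the graph with $N(n)$ experiments.*

**Proof** Let $\boldsymbol F\cap\boldsymbol F'=\{Y\}$ and $X\ne Y$. One of the two sets omits $X$, say $\boldsymbol F'$. Hence the family is separating, and Lemma 3 gives an order. If $X$ precedes $Y$, Lemma 2 shows that the test, which is symmetric in the two sets, is positive exactly when $X\to Y$. ∎

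**Use of an observational draft:** Suppose that a set $\boldsymbol D$ is known to contain $T$ and its pathway, as in the first stage of ODLP. We can manipulate all other variables in every experiment. They then become roots of a responsive network with the same pathway, and can be placed first in the order. Only members of $\boldsymbol D$ need labels, so $|\boldsymbol D|$ replaces $n$. For a draft of 200 candidates, this gives 21 multi-variable experiments, against up to 201 single-variable experiments for ODLP.

### 4.2 Algorithm PELP

PELP* spends a pair of experiments on every variable. To reach $\sqrt{2c}$, nearly every pair must instead discover a new direct effect. The following subroutine arranges this. Its input is a list of disjoint, possibly empty blocks of variables that follow $T$, where all of $\boldsymbol J_i$ precedes all of $\boldsymbol J_{i'}$ whenever $i<i'$.

> **Subroutine Sweep$(\boldsymbol J_1,\dots,\boldsymbol J_m)$**
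>
> Start with no variables marked. For $t=1,2,\dots$:
>
> 1. If $t\le m$, open the block $\boldsymbol J_{m+1-t}$.
> 2. Perform the experiment whose free set $\boldsymbol F_t$ consists of the unmarked variables of all open blocks.
> 3. For every $s\le\min(t,m)$, mark $\mathrm{first}(\boldsymbol F_s,\boldsymbol F_t)$ if it exists.
> 4. If $t\ge m$ and nothing was marked in this round, return the marked variables.

**Lemma 5** *Sweep returns exactly the direct effects of $T$ that lie in the blocks. If $\boldsymbol J_i$ contains $k_i$ of them, Sweep performs at most $m+1+\max_i(k_i-i)$ experiments.*

**Proof** Only direct effects are marked. In round $t$, the set $\boldsymbol F_s\cap\boldsymbol F_t$ consists of the variables of $\boldsymbol J_{m+1-s}\cup\dots\cup\boldsymbol J_m$ that were unmarked at the start of the round. The earliest of these blocks is $\boldsymbol J_{m+1-s}$. So every open block that still contains an unmarked direct effect has one marked in this round.

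Block $\boldsymbol J_i$ opens in round $m+1-i$, so it has no unmarked direct effect after round $m-i+k_i$. For $t\ge m$, the set $\boldsymbol F_m\cap\boldsymbol F_t$ contains all unmarked variables of all blocks. The stopping rule therefore applies exactly when no unmarked direct effect remains. This happens by round $\max_i(m+1-i+k_i)$, a number that is at least $m$. ∎

**Trace of the subroutine:** Let the blocks be $\{Y_1\}$, $\{Y_2,Y_3\}$ and $\{Y_4,Y_5,Y_6\}$, and let all six variables be direct effects.

| Round $t$ | Free set $\boldsymbol F_t$ | Marked with $\boldsymbol F_1$ | Marked with $\boldsymbol F_2$ | Marked with $\boldsymbol F_3$ |
|---|---|---|---|---|
| 1 | $Y_4,Y_5,Y_6$ | $Y_4$ | | |
| 2 | $Y_2,Y_3,Y_5,Y_6$ | $Y_5$ | $Y_2$ | |
| 3 | $Y_1,Y_3,Y_6$ | $Y_6$ | $Y_3$ | $Y_1$ |

A fourth round marks nothing. In general, if $k_i=i$, then $m+1$ experiments find $m(m+1)/2$ direct effects.

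The positions of the direct effects are unknown, so such blocks cannot be formed directly. PELP estimates them by first solving the problem on a random subset of the variables.

Let $\sigma(n)$ be the least $s$ with $\binom{s}{\lfloor s/2\rfloor}\ge n$, so that $\sigma(n)=\log_2n+O(\log\log n)$. Labeling the variables with distinct $\lfloor s/2\rfloor$-element subsets of $\{1,\dots,s\}$, and forming free sets as in PELP*, gives a separating family of this size (Spencer, 1970).

> **Algorithm PELP** (with an integer parameter $q\ge2$)
>
> *Find an order*
>
> 1. Unless a causal order is known, obtain one from $\sigma(n)$ separating experiments.
>
> *Find the direct causes*
>
> 2. Perform the experiment with free set $\{T\}$. Report each $X$ before $T$ for which $\mathrm{Test}(X,T;\{T\},\{T\})$ is positive.
>
> *Find the direct effects*
>
> 3. Let $\boldsymbol R_0$ be the set of variables after $T$. Form $\boldsymbol R_{j+1}$ by keeping each member of $\boldsymbol R_j$ independently with probability $1/q$.
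> 4. Perform experiments with free sets $\boldsymbol R_0,\boldsymbol R_1,\dots$ until reaching an index $L$ for which $\mathrm{first}(\boldsymbol R_L,\boldsymbol R_L)$ does not exist. Set $\boldsymbol C_L=\emptyset$.
> 5. For $j=L-1,\dots,0$:
>    - a. List $\boldsymbol R_j$ in causal order and cut it immediately after each member of $\boldsymbol C_{j+1}$. This gives $|\boldsymbol C_{j+1}|+1$ segments, the last possibly empty.
>    - b. Group consecutive segments into blocks $\boldsymbol J_1,\dots,\boldsymbol J_m$, giving $\lceil i/q\rceil$ segments to $\boldsymbol J_i$. The last block may receive fewer, but receives at least one.
>    - c. Set $\boldsymbol C_j=\mathrm{Sweep}(\boldsymbol J_1,\dots,\boldsymbol J_m)$.
> 6. Report $\boldsymbol C_0$.

**Correctness and experimental cost of the algorithm:** The following theorem is proved in Appendix B.

**Theorem 6** *In every responsive network, PELP returns the local causal pathway of $T$ with probability one. For every $\varepsilon>0$ there are constants $q$ and $C_\varepsilon$ such that its expected number of experiments is at most*

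$$(1+\varepsilon)\sqrt{2c}+\sigma(n)+C_\varepsilon .$$

*The term $\sigma(n)$ is absent if a causal order is known.*

In informal terms, the direct effects found at one level are a random sample of those at the next. They show where to cut so that the $i$-th block holds about $i$ direct effects. A poor sample increases the cost but cannot cause an error. The costs of the levels grow geometrically, so the last level dominates.

## 5. Optimality of the Methods

### 5.1 Adaptive Algorithms

The next result applies to all algorithms, including randomized ones that may err. The proof is in Appendix C.

**Theorem 7** *Let $2\le c\le n-1$ and $0\le\delta<1/2$. Suppose that an algorithm finds the direct effects of $T$ with probability at least $1-\delta$ in every responsive network on $n$ finite-valued variables in which $T$ has at most $c$ direct effects.*

*(a) In some such network, its expected number of experiments is at least*
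$$(1-2\delta)\sqrt{2(c-1)}-\tfrac12.$$
*This holds even if the algorithm is given a causal order and is only required to succeed in TIE near-faithful networks.*

*(b) If no order is given, then in some such network its expected number of experiments is at least $(1-\delta)\log_2(n-1)-1$.*

Let $N^*(n,c)$ be the best worst-case expected cost of an algorithm that never errs. Theorems 6 and 7 give, as $n\to\infty$ and uniformly in $c$,

$$(1-o(1))\max\{\sqrt{2c},\ \log_2n\}\ \le\ N^*(n,c)\ \le\ (1+o(1))\big(\sqrt{2c}+\log_2n\big).$$

The two sides are asymptotically equal if $c/\log^2n$ tends to zero or to infinity. They are always within a factor $2+o(1)$. With a known order, the optimal cost is $(1+o(1))\sqrt{2c}$ as $c\to\infty$.

### 5.2 Designs Fixed in Advance

**Theorem 8** *Suppose that a fixed family of experiments, together with observational data, determines the pathway of $T$ among all responsive networks on $n$ binary variables. Then the family is pair-isolating and has at least $N(n)$ members.*

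The proof is in Appendix D. Hence PELP* is exactly optimal. Moreover, by Theorem 4, a fixed design that always finds the pathway of one target always finds the whole graph.

### 5.3 Faithful Networks and Finite Samples

The square-root cost does not depend on equivalences being exact. Call a network *strongly responsive* if the two distributions in the definition of responsiveness can always be taken at total variation distance at least $1/3$.

**Corollary 9** *Let $T$ be binary, let the other $n-1$ variables have four values, and let $0<\delta<1/2$. Consider the strictly positive, faithful, strongly responsive networks on these variables. Suppose that an algorithm uses at most $N$ experiments and a bounded number of samples, and finds the pathway with error probability at most $\delta$ in all these networks. Then*
$$N\ge(1-2\delta)\sqrt{2(n-2)}-\tfrac12 .$$
*Conversely, such an algorithm exists with $N=N(n)$.*

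The proof is in Appendix E. One experiment suffices in the large-sample limit for each faithful network separately. A guarantee that holds across these networks at one sample size, however large, takes order $\sqrt n$ experiments.

### 5.4 The Role of Responsiveness

**Proposition 10** *If responsiveness is replaced by TIE near-faithfulness, every algorithm that never errs needs $n-2$ experiments in some network. This holds even if the order is known, every mechanism depends on each of its parents, and $T$ has at most two direct effects.*

The proof is also in Appendix E.

## 6. Discussion

Information equivalence raises the cost of local causal pathway discovery from one experiment to a number that grows as the square root of the number of direct effects. The upper and lower bounds have the same origin. A pair of experiments reveals the earliest direct effect that both leave free, and in the hardest networks it certifies no other.

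These results count distinct manipulated sets, as is usual in this literature. The algorithms manipulate many variables at once, and the pair test conditions on all predecessors of a variable. We do not claim that they are practical in this form, and the sample size in Corollary 9 is not explicit. The lower bounds apply equally to methods with smaller experiments or less data.

Several questions remain open. First, the leading constant is undetermined when $c$ is of order $\log^2n$. Second, we do not know whether a deterministic algorithm can match PELP. Third, the networks behind Theorem 7(b) use parity and are not TIE near-faithful, so the logarithmic term may be smaller when near-faithfulness is also assumed. Fourth, the hard networks have large in-degree, and the optimal dependence on an in-degree bound is unknown.

## Appendix A. Proofs of Lemmas 1–3

**Proof of Lemma 1** We show by induction along the order that each initial part of a feasible vector lies in the support of the corresponding variables. This is trivial for the empty part.

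Let $\boldsymbol x\in S_{\boldsymbol F}(W)$. Let $K$ be the mechanism of $W$ if $W$ is free, and its randomization distribution otherwise. Let $w$ be in the support of $K(\cdot\mid\boldsymbol x)$, which is automatic for manipulated $W$. Take open sets $O\ni\boldsymbol x$ and $O'\ni w$. By weak continuity and the portmanteau theorem, $\boldsymbol y\mapsto K(O'\mid\boldsymbol y)$ is lower semicontinuous. It is positive at $\boldsymbol x$, hence on an open neighborhood of $\boldsymbol x$ within $O$. That neighborhood has positive probability, and therefore so does $O\times O'$. This completes the induction.

If $Y$ is free, then $K_Y$ is a continuous version of the conditional distribution of $Y$ given its predecessors. Two continuous versions agree on a closed set of probability one, and hence on all of $S_{\boldsymbol F}(Y)$. ∎

**Proof of Lemma 2** If $X$ is not a parent of $Y$, then $K_Y$ ignores $X$ and the test is negative.

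For the converse, construct $\boldsymbol x$ and $\boldsymbol x'$ one coordinate at a time in causal order.

- At $X$, choose $x_X$ in the support of $K_X(\cdot\mid\boldsymbol x)$. Let $x'_X$ be a value that responsiveness of the edge $X\to Y$ provides for $x_X$.
- At $W\ne X$, give both vectors the same value. Take it from the support of $K_W(\cdot\mid\boldsymbol x)$ if $W\in\boldsymbol F$, and from the support of $K_W(\cdot\mid\boldsymbol x')$ otherwise.

The vectors differ only at $X$, and $\boldsymbol x$ is $\boldsymbol F$-feasible. Since $X\notin\boldsymbol F'$, the $\boldsymbol F'$-feasibility of $\boldsymbol x'$ needs checking only at variables $W\in\boldsymbol F\cap\boldsymbol F'$ before $Y$. Such a $W$ is not a child of $X$, so $K_W(\cdot\mid\boldsymbol x)=K_W(\cdot\mid\boldsymbol x')$, as required.

By Lemma 1, $\boldsymbol x\in S_{\boldsymbol F}(Y)$ and $\boldsymbol x'\in S_{\boldsymbol F'}(Y)$. The choice of $x'_X$ gives $K_Y(\cdot\mid\boldsymbol x)\ne K_Y(\cdot\mid\boldsymbol x')$. ∎

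**Proof of Lemma 3** Let $\boldsymbol W$ be a set that contains the parents of all its members, and let $Z\in\boldsymbol W$. We claim that $Z$ has no child in $\boldsymbol W$ if and only if $Z\perp\boldsymbol W\setminus\{Z\}$ in every experiment of the family that manipulates $Z$.

If $Z$ has no child in $\boldsymbol W$, then $\boldsymbol W\setminus\{Z\}$ is generated without reference to $Z$, and independence follows.

Now let $Y\in\boldsymbol W$ be a child of $Z$, with other parents $\boldsymbol U\subseteq\boldsymbol W$. Take an experiment that manipulates $Z$ and leaves $Y$ free, and suppose that $Z\perp(\boldsymbol U,Y)$ in it. Then $(Z,\boldsymbol U)$ has a product distribution. For almost all $(z,\boldsymbol u)$, the distribution $K_Y(\cdot\mid z,\boldsymbol u)$ equals that of $Y$ given $\boldsymbol U=\boldsymbol u$. By Fubini's theorem, there is a $\boldsymbol u$ for which $z\mapsto K_Y(\cdot\mid z,\boldsymbol u)$ is almost surely constant. Continuity and full support make it constant everywhere, contradicting responsiveness. This proves the claim.

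Starting with $\boldsymbol W=\boldsymbol V$, repeatedly use the claim to find and remove a variable with no child in $\boldsymbol W$. The remaining set still contains the parents of its members. The reverse of the order of removal is a causal order. ∎

## Appendix B. Proof of Theorem 6

**Correctness:** Steps 1 and 2 are correct by Lemmas 3 and 2. Let $c_j$ be the number of direct effects in $\boldsymbol R_j$, defined for all $j\ge0$. By Lemma 2, $L$ is the least $j$ with $c_j=0$, and it is finite almost surely. By Lemma 5, $\boldsymbol C_j$ is the set of direct effects in $\boldsymbol R_j$. All direct effects lie in $\boldsymbol R_0$.

**Number of levels:** Since $\mathbb E c_j=cq^{-j}$,

$$\mathbb EL=\sum_{j\ge0}\Pr(c_j>0)\le\sum_{j\ge0}\min(1,cq^{-j})\le\log_2(c+1)+3. \tag{1}$$

**Cost of one level:** Fix $\eta\in(0,1)$, and condition on a set $\boldsymbol R_j$ with $c_j>0$. The first $m-1$ blocks are full and contain at most $c_{j+1}$ segments in total. Hence $\sum_{i<m}i/q\le c_{j+1}$, which gives

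$$m\le1+\sqrt{2qc_{j+1}}. \tag{2}$$

List the direct effects in $\boldsymbol R_j$ in causal order. Their indicators of membership in $\boldsymbol R_{j+1}$ are independent trials with success probability $1/q$. Extend these to an infinite sequence of trials. Let $G_1,G_2,\dots$ be the numbers of trials up to and including each successive success. They are independent geometric variables with mean $q$.

The $r$-th segment contains at most $G_r$ direct effects. Divide the sequence $(G_r)$ into consecutive groups, the $i$-th of length $\lceil i/q\rceil$, and let $H_i$ be the sum of the $i$-th group. Then $\boldsymbol J_i$ contains $k_i\le H_i$ direct effects. Put

$$\Delta=\sum_{i\ge1}\max\{0,\ H_i-(1+\eta)i\}.$$

Choose $\lambda>0$ small enough that $\mathbb Ee^{\lambda G_1}\le e^{\lambda q(1+\eta/2)}$. Using $\max\{0,u\}\le e^{\lambda u}/\lambda$ and $q\lceil i/q\rceil\le i+q$, we obtain

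$$\mathbb E\Delta\le\frac1\lambda\sum_{i\ge1}\exp\big(\lambda q(1+\eta/2)-\lambda\eta i/2\big)=:D<\infty .$$

The constant $D$ depends only on $q$ and $\eta$.

For $i\le m$ we have $k_i-i\le\eta m+\Delta$. By Lemma 5 and (2), the level costs at most

$$(1+\eta)m+1+\Delta\ \le\ (1+\eta)\sqrt{2qc_{j+1}}+3+\Delta .$$

Levels with $c_j=0$ cost nothing in step 5. Removing the conditioning and applying Jensen's inequality, the expected cost of level $j$ is at most

$$(1+\eta)\sqrt{2cq^{-j}}+(3+D)\Pr(c_j>0).$$

**Total cost:** Steps 2 and 4 use $L+2$ experiments. The expected cost after step 1 is therefore at most

$$\frac{1+\eta}{1-q^{-1/2}}\sqrt{2c}+(4+D)\,\mathbb EL+2 .$$

Choose $\eta$ and $q$ so that the fraction is at most $1+\varepsilon/2$. By (1), the remaining terms are at most $(\varepsilon/2)\sqrt{2c}+C_\varepsilon$ for a suitable constant $C_\varepsilon$. ∎

## Appendix C. Proof of Theorem 7

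Algorithms are assumed to halt almost surely.

### C.1 The Networks for Part (a)

Let $T$ be a fair bit, and let $Y_i=(A_i,B_i)\in\{0,1\}^2$ for $i=1,\dots,c$. Any remaining variables are isolated fair bits. The order begins $T,Y_1,\dots,Y_c$. All edges $Y_j\to Y_i$ with $j<i$ are present.

The bit $B_i$ depends only on $B_1,\dots,B_{i-1}$. Its probability of being 1 is within $0.01$ of $1/4$ when these bits have even parity, and within $0.01$ of $3/4$ otherwise. For any graph on finite-valued variables, the unfaithful parameters have Lebesgue measure zero (Meek, 1995). We can therefore fix these tables so that $(B_1,\dots,B_c)$ is faithful to the complete graph.

For $i\ge2$, define two classes of functions from $\{0,1\}^{i-1}$ to $\{0,1\}$ by their values at the all-zero and all-one vectors:

$$\mathcal H_i=\{h:\ h(\boldsymbol 0)=0,\ h(\boldsymbol 1)=0\},\qquad \mathcal H'_i=\{h:\ h(\boldsymbol 0)=0,\ h(\boldsymbol 1)=1\}.$$

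We use the following random networks. In each, the functions are drawn once, before the algorithm starts.

- In $\mathbb M_0$, set $h_1=0$ and draw $h_i\in\mathcal H_i$ uniformly and independently for $i\ge2$. All edges $T\to Y_i$ are present, and $A_i=T\oplus h_i(A_1,\dots,A_{i-1})$.
- For $2\le i\le c$, the network $\mathbb M_i$ is the same except at $Y_i$. The edge $T\to Y_i$ is absent, and $A_i=h'(A_1,\dots,A_{i-1})$ for an independent uniform $h'\in\mathcal H'_i$.

Every realization is responsive. Flipping $T$ flips $A_i$ whenever $T\to Y_i$. For $j<i$, flipping $B_j$ changes the distribution of $B_i$ by at least $0.48$.

Every realization is also TIE near-faithful. By induction, $A_i=T$ for all $i$ in observational data. Thus $Y_i=(T,B_i)$, with the $B$'s independent of $T$. No two of the $Y_i$ are conditionally independent given any other variables. Apart from isolated variables, the only independences are therefore $T\perp\boldsymbol X\mid\boldsymbol Z$ for disjoint nonempty $\boldsymbol X,\boldsymbol Z\subseteq\{Y_1,\dots,Y_c\}$. Each of these belongs to a target information equivalence between $\boldsymbol X$ and $\boldsymbol Z$.

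### C.2 Proof of Part (a)

Say that a list of experiments *exposes* $i\in\{2,\dots,c\}$ if it contains two free sets, possibly equal, whose intersection contains $Y_i$ and none of $Y_1,\dots,Y_{i-1}$.

**Claim.** *Fix $i$, the functions $h_j$ for $j\ne i$, and a list of experiments that does not expose $i$. Then the list of their results has the same distribution under $\mathbb M_0$ as under $\mathbb M_i$.*

To prove this, consider the listed free sets that contain $Y_i$, together with $\boldsymbol V$. Any two of these sets, possibly equal, share some $Y_j$ with $j<i$. Let $\Omega$ be the set of values $(t,\boldsymbol a)$ of $(T,A_1,\dots,A_{i-1})$ that have positive probability under at least one of them. It does not depend on the mechanism of $Y_i$.

Suppose that $(t,\boldsymbol a)$ and $(t',\boldsymbol a)$ belong to $\Omega$. Take $j<i$ such that $Y_j$ is free in both corresponding experiments. Then

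$$t=a_j\oplus h_j(a_1,\dots,a_{j-1})=t'.$$

So there is a function $g$ on $\{0,1\}^{i-1}$ with $t=g(\boldsymbol a)$ throughout $\Omega$. The observational values show that $g\in\mathcal H_i'$. Therefore $h_i\mapsto h'=h_i\oplus g$ is a bijection from $\mathcal H_i$ to $\mathcal H'_i$.

The two networks matched by this bijection satisfy $t\oplus h_i(\boldsymbol a)=h'(\boldsymbol a)$ on $\Omega$. They thus agree in observational data and in every listed experiment that leaves $Y_i$ free. They also agree when $Y_i$ is manipulated, since its mechanism is then unused. This proves the claim.

Now fix the algorithm's random choices as well. A *run* is a complete sequence of experiments and results, followed by an output. Any run compatible with the algorithm occurs exactly when the network gives the listed results to the listed experiments. By the claim, each run that does not expose $i$ has the same probability under $\mathbb M_0$ and $\mathbb M_i$. Summing over runs and averaging over what was fixed gives

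$$\Pr_{\mathbb M_0}(i\text{ unexposed},\ Y_i\text{ reported})=\Pr_{\mathbb M_i}(i\text{ unexposed},\ Y_i\text{ reported})\le\delta,$$

because $Y_i$ is not a direct effect in $\mathbb M_i$. Under $\mathbb M_0$, the algorithm fails to report $Y_i$ with probability at most $\delta$. Hence it exposes $i$ with probability at least $1-2\delta$.

Under $\mathbb M_0$, let $N$ be the number of experiments and $e$ the number of exposed indices. Then $\mathbb Ee\ge(1-2\delta)(c-1)$. Each unordered pair of experiments, with repetition allowed, exposes at most one index. So $e\le N(N+1)/2$. Since also $e\le c-1$,

$$N+\tfrac12\ \ge\ \sqrt{2e}\ \ge\ e\sqrt{2/(c-1)} .$$

Taking expectations gives the bound on average over $\mathbb M_0$, and hence for some realization. ∎

### C.3 Proof of Part (b)

Let all variables be binary, and choose $J$ uniformly from $\boldsymbol V\setminus\{T\}$. Let the variables other than $J$ be independent fair bits, and let $J$ be their sum modulo 2. This network is responsive, and $J$ is the only direct effect of $T$.

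Consider a free set $\boldsymbol F$, and condition on the values of the manipulated variables. If $J\notin\boldsymbol F$, the free variables are uniform. If $J\in\boldsymbol F$, they are uniform subject to the sum of all $n$ variables being even. Thus an experiment reveals at most whether $J\in\boldsymbol F$, and observational data reveals nothing about the choice of $J$.

For fixed random choices, the algorithm is therefore a binary decision tree. Its expected depth is at least the entropy of the leaf reached (Cover and Thomas, 2006, Chapter 5). So $\mathbb EN$ is at least the mutual information between the choice of $J$ and the output, given the algorithm's random choices. By Fano's inequality, this is at least $(1-\delta)\log_2(n-1)-1$. ∎

## Appendix D. Proof of Theorem 8

Suppose that $\{Y\}$ is not the intersection of two members of the family. This remains true after adding $\boldsymbol V$ to the family. Choose $X\ne Y$ with $T\in\{X,Y\}$, and call the other variables $A_1,\dots,A_{n-2}$. Let $X$ be a root that equals 0 unless manipulated. Let each $A_j$ be a child and an exact copy of $X$, and let $Y$ have no children.

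Suppose that the values $(X,\boldsymbol A)=(0,\boldsymbol a)$ and $(1,\boldsymbol a)$ have positive probability under members $\boldsymbol F$ and $\boldsymbol F'$, respectively, both containing $Y$. Then $X\notin\boldsymbol F'$. Since $\boldsymbol F\cap\boldsymbol F'\ne\{Y\}$, some $A_j$ is free in both. This forces both $a_j=0$ and $a_j=1$, which is impossible. Hence one function $g$ satisfies $X=g(\boldsymbol A)$ in all experiments of the family that leave $Y$ free.

Let $\pi(\boldsymbol a)\in\{0,1\}$ be the parity of $\boldsymbol a$. Consider two mechanisms for $Y$:

$$\Pr(Y=1\mid\boldsymbol a)=\frac{1+\pi(\boldsymbol a)}5,\qquad \Pr(Y=1\mid x,\boldsymbol a)=\frac{1+\pi(\boldsymbol a)+2\,(x\oplus g(\boldsymbol a))}5 .$$

Both are responsive. Flipping any $a_j$ changes the parity of either numerator, and flipping $x$ changes the second numerator by 2. The two networks agree in all experiments of the family. Only the second has the edge $X\to Y$, which is incident to $T$. So a family that determines the pathway must be pair-isolating.

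For completeness, we include the known count. Suppose that $r$ of the $N$ members are singletons. A pair involving a singleton can isolate only its element, and a larger set paired with itself isolates nothing. By convexity in $r$,

$$n\le r+\binom{N-r}2\le\max\Big\{N,\binom N2\Big\}.$$

Since $n\ge3$, this forces $N\ge3$ and $\binom N2\ge n$. ∎

## Appendix E. Proofs of Corollary 9 and Proposition 10

**Proof of Corollary 9** Take the networks of Appendix C.1 with $c=n-1$. By the theorem of Meek (1995) quoted there, each is a limit of strictly positive faithful networks on the same graph. Those close enough to the limit are strongly responsive, since $0.48>1/3$.

With bounded numbers of experiments and samples, the probability of each output is a polynomial in the entries of the probability tables. The algorithm therefore has error at most $\delta$ in the limiting networks too. It can be simulated from exact distributions, so the bound proved in Appendix C.2 applies.

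For the converse, the strongly responsive tables on a given graph form a compact set. So does its image under the continuous map to the $N(n)$ distributions used by PELP*. By Theorem 4, different graphs have disjoint images. There are finitely many graphs, so these images are separated by a positive distance. Choose the graph whose image is nearest to the empirical distributions. On finite domains, empirical distributions converge uniformly over the true distribution. One sample size therefore gives error at most $\delta$ throughout the class. ∎

**Proof of Proposition 10** Use $T$, the variables $Y_i=(A_i,B_i)$, the edges among the $Y_i$, and the tables for the $B_i$ from Appendix C.1, with $i=1,\dots,n-1$. In the base network, let $A_1=T$ and $A_i=A_1$ for $i\ge2$. The only direct effect of $T$ is $Y_1$.

For each $i\ge2$, form a variant by adding the edge $T\to Y_i$ and flipping $A_i$ exactly on the event

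$$A_1\ne T\quad\text{and}\quad A_j\ne A_1\ \text{ for all }1<j<i .$$

This event has probability zero unless all of $Y_1,\dots,Y_{i-1}$ are manipulated. All these networks thus have the observational distribution of Appendix C.1, and they are TIE near-faithful.

An experiment distinguishes variant $i$ from the base network only if $Y_i$ is its earliest free variable among the $Y$'s. In the base network, an algorithm that never errs must perform such an experiment for each of the $n-2$ values of $i$. These experiments are distinct. ∎
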